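# Attention Capacity: The Sharp Entropy Bound for Normalized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing tokens is meant to control the sparsity of attention on every input. The entropy lower bound proposed for UnitNorm formalizes this goal, but it is false for long sequences, and bounds on a single row miss the main effect. We determine the correct bound. For an arbitrary head with unit keys, bounded queries, dimension $D$ and logit scale $\beta$, the largest possible gap between the entropy of the mean attention row and the mean row entropy is

$$\log M-\log\mu-1+o(1).$$

Here $M$ is an explicit Bessel-type function of $\beta$ and $D$, and $\mu=\beta\,\partial_\beta\log M$. The error vanishes as $\beta,D\to\infty$ at any relative rate. When queries equal keys, we find the minimum mean entropy at every sequence length to within $0.06+o(1)$ nats. We also prove that a causal mask leaves the leading term unchanged. This yields a sharp critical logit scale, below which no weights and no input allow a head to address a constant fraction of its context.

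## 1 Introduction

A Transformer layer mixes $L$ tokens through a row-stochastic matrix $A$. The entropy $H(A_i)$ of a row measures how selective that mixing is. Low entropy has been linked to unstable training [2], and high entropy to failures of retrieval in long contexts [3].

To control this quantity, Huang, Kümmerle and Zhang [1] introduced UnitNorm,

$$\operatorname{UN}(x)=D^{\kappa/2}\,x/\|x\|.$$

We write $\kappa$ for their exponent $k$; gain-free RMSNorm is the case $\kappa=1$. If the normalized tokens serve as both queries and keys, each logit is a cosine multiplied by $\beta=D^{\kappa-1/2}$. They sought an entropy lower bound (ELB) depending only on $L$, $D$ and $\kappa$, so that sparsity could be set before seeing any data.

We answer this question without assuming that queries equal keys. A **head** is a matrix

$$A_{ij}=\frac{\exp(\beta\langle q_i,k_j\rangle+b_j)}{\sum_{l=1}^L\exp(\beta\langle q_i,k_l\rangle+b_l)},\qquad \|q_i\|\le1,\quad \|k_j\|=1,\quad b_j\in\mathbb R, \tag{1}$$

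with $q_i,k_j\in\mathbb R^D$. It is **tied** if $q_i=k_i$ and $b=0$. A **causal head** has $b=0$, and its row $i$ is normalized over $j\le i$ and vanishes elsewhere.

This model covers query–key normalization with any rotary encoding. It also covers normalization followed by arbitrary linear projections: absorb $W_QW_K^\top$ into the query and its spectral norm into $\beta$. Throughout, $D\ge4$, logarithms are natural, and $C$ and the constants in $O(\cdot)$ are absolute.

We make three contributions: 1) we determine, up to $o(1)$, how much information a normalized head can route; 2) we correct the ELB of [1] and give a nearly matching construction at every length; 3) we extend the leading-order law to causal heads and derive a sharp critical scale.

## 2 Challenges in Bounding Attention Entropy

Three examples show what form a correct bound must take.

### 2.1 Repeated tokens

Theorem 3.2 of [1] asserts that every row of a tied head has entropy at least

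$$\log(L-1+e^{2\beta})-\frac{2\beta e^{2\beta}}{L-1+e^{2\beta}}. \tag{2}$$

This is the row entropy of a token that is antipodal to all the others. That configuration need not be the minimizer.

Take $D=4$, $\kappa=1$ and $L=1024$, so that (2) equals $6.78$. Place half of the tokens at a unit vector and half at its negative. Every row then has entropy $\log512+0.090\approx6.33$.

### 2.2 Exceptional rows

Correcting the minimum over one row would still give a weak guarantee. For $D=64$, $\kappa=1$ and $L=65536$, the antipodal token has entropy below $0.13$. Yet Theorem 3.2 below shows that

$$\bar H(A)=\frac1L\sum_iH(A_i)$$

exceeds $3.58$ for every tied head with these parameters. A token can be far from all the others, but most tokens cannot be so at once.

### 2.3 Attention sinks

Without tying, all queries may coincide, and then $\bar H$ is as small as the entropy of a single row. What normalization limits is the ability of different queries to select different keys. With $\bar A=\frac1L\sum_iA_i$, we measure this by

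$$I(A)=H(\bar A)-\bar H(A),\qquad S(A)=\sum_j\max_iA_{ij}.$$

The first is the mutual information between a uniformly chosen query and the key it attends to. The second is the Shtarkov sum [15], a soft count of the keys that some query retrieves. A permutation matrix has $I=\log L$ and $S=L$.

## 3 Methodology

Let $\sigma$ be the uniform probability measure on the unit sphere, and let $x$ be a unit vector. Define

$$M=\left(\int e^{\beta(\langle x,y\rangle-1)}\,d\sigma(y)\right)^{-1}=\frac{e^\beta}{{}_0F_1(;D/2;\beta^2/4)},\qquad \mu=\beta\,\partial_\beta\log M. \tag{3}$$

Put $a=(D-1)/2$. Appendix A shows that $\frac12\min(a,\beta)\le\mu\le\min(a,\beta)$ and

$$0\le\log M-aF(\beta/a)\le\tfrac32,\qquad F(t)=1+t-\sqrt{1+t^2}+\log\frac{1+\sqrt{1+t^2}}2. \tag{4}$$

All other proofs are in Appendix B.

### 3.1 Theoretical foundation

**Theorem 3.1 (A normalized head has an explicit information capacity).** Every head satisfies $I(A)\le\log M$ and $S(A)\le M$. If $\mu\ge1$, the supremum over all lengths and all heads is

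$$\sup I(A)=\log\frac M\mu-1+O(\mu^{-1/3}).$$

Tied heads on independent uniform tokens attain this value up to the stated error.

In particular, every head obeys

$$\bar H(A)\ge H(\bar A)-\log(M/\mu)+1-O(\mu^{-1/3}).$$

Separate queries, key biases and optimized token geometry together improve on random tied tokens by only $o(1)$ nats.

The term $\log\mu$ comes from leakage. A head that addresses $N\ll M$ keys must spill at least about $N/M$ of its attention onto entries roughly $e^{\mu}$ times smaller. This costs $\mu N/M$ nats, and $\log N-\mu N/M$ is largest at $N=M/\mu$.

For tied heads we can also fix the length. Let $\operatorname{ELB}^*(L)$ be the minimum of $\bar H$ over tied heads on $L$ tokens.

**Theorem 3.2 (The corrected ELB at every sequence length).** Every tied head satisfies $\sum_ie^{-H(A_i)}\le M$, and so $\operatorname{ELB}^*(L)\ge\log(L/M)$. Suppose $\mu\ge1$, and set

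$$y=\frac{\mu L}M,\qquad h(y)=\begin{cases}y,&y\le1,\\1+\log y,&y\ge1.\end{cases}$$

Then

$$h(y)-O(\mu^{-1/3})\ \le\ \operatorname{ELB}^*(L)\ \le\ \min_{m\in\mathbb N}\Big(\log m+\frac ym\Big)+\frac3\mu.$$

The minimum over $m$ exceeds $h(y)$ by less than $0.06$. The excess is zero when $y\le1$ or $y$ is an integer, and it tends to zero as $y\to\infty$.

The upper bound uses random tokens, each repeated $m$ times. Long sequences of nearly minimal entropy can therefore be built from about $M/\mu$ distinct tokens.

### 3.2 Overcoming the causal mask

The proof of Theorem 3.1 exchanges the keys of two query–key pairs. A causal mask may hide one of the exchanged entries, so a different argument is needed. The mask does increase the capacity, by at least one bit asymptotically, but it preserves the leading term.

**Theorem 3.3 (A causal mask changes only lower-order terms).** For an absolute constant $C$, let

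$$\Gamma=C\big(\log(2+\beta)+(\mu^2/D)^{1/5}\big),\qquad N=Me^\Gamma.$$

Every causal head, of any length, satisfies

$$I(A)\le\log N+1+\log(1+2\beta),\qquad S(A)\le N\big(1+\log_+(L/N)\big).$$

If $\mu\ge1$, some causal head has $I(A)\ge\log(2M/\mu)-1-O(1/\mu)$. In particular, the causal capacity is $(1+o(1))\log M$ as $\beta,D\to\infty$.

**Corollary 3.4 (One critical scale governs all heads).** Let $L,D\to\infty$ with $\log L=o(D^2)$. Let $\beta_c$ solve $M=L$, and fix $\varepsilon\in(0,1)$.

1. If $\beta\le(1-\varepsilon)\beta_c$, then $S(A)/L\to0$ uniformly over all heads, causal or not.
2. If $\beta\ge(1+\varepsilon)\beta_c$, then $S(A)/L\to1$ in probability for random tied tokens, with or without the mask.

Moreover, $\beta_c\sim aF^{-1}(a^{-1}\log L)$. This is asymptotic to $\log L$ when $\log L\ll D$, and to $(D/e)L^{2/(D-1)}$ when $\log L\gg D$.

## 4 Numerical Examples

We evaluate (3) at the gain-free RMSNorm scale $\beta=\sqrt D$.

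| $D$ | 16 | 32 | 64 | 128 |
|---|---|---|---|---|
| $M$ | $33.6$ | $175$ | $1815$ | $4.98\times10^4$ |
| $e^{2\beta}$ | $2981$ | $8.19\times10^4$ | $8.89\times10^6$ | $6.71\times10^9$ |

**Retrieval:** A single row can place half its weight on one key at lengths up to $1+e^{2\beta}$. By Theorem 3.1, at most $2M$ different keys can receive that much weight in an unmasked head. For $D=64$ this is about $3600$ keys, however long the context is.

**Entropy:** For $D=64$ and $L=65536$, Theorem 3.2 gives $\bar H\ge\log(65536/1815)>3.58$ for tied heads. It also shows that fewer than $8\%$ of their rows can have entropy below one nat.

## 5 Discussion

### 5.1 Related work

**Entropy bounds:** Zhai et al. [2] bound the entropy of one row through the norm of its logits. Veličković et al. [3] show that bounded logits force dispersion as the length grows. These arguments, like that of [1], treat one row at a time.

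**Critical scaling:** Chen et al. [4] obtain the scale $\log L$ for nearly equiangular tokens. Bruno et al. [5] obtain $L^{2/(D-1)}$ for random keys in fixed dimension. Hayase and Karakida [6] relate the scale to the score gaps of a given row. Lucibello and Mézard [7] compute the retrieval exponent for random spherical memories, which agrees with (4) when $\beta\asymp D$. Corollary 3.4 supplies a converse over all queries and keys, including under a mask.

**Uniformity on the sphere:** Wang and Isola [8] show that the uniform measure minimizes the mean log-partition function; see also [9]. The first-order tied bound $\bar H\ge\log(L/M)$ follows from their result. Optimality of tying is known for cross-entropy when $L\le D+1$ [9] and for the hard margin when $L\le2D$ [10].

**Proof techniques:** Lemma B.1 is the classical positive-definite-kernel bound [11]. Cohn and de Courcy-Ireland [12] used this method to show that random lattices asymptotically minimize Gaussian energy in a range of parameters. Lemma B.3 is in that spirit, with a different auxiliary kernel. The change of variables $q\pm k$ is Minty's [13]. The causal argument is inspired by the identity $\|\mathrm{Id}-T\|=1$ for the Cesàro operator $T$ [14].

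### 5.2 Adopting the bounds in Transformer models

A designer who wants one head to address $L$ tokens should choose $\kappa$ at least about $\frac12+\log_D\beta_c$.

The results also clarify the role of centering. Gain-free LayerNorm, with its stabilizing constant set to zero, maps tokens to a great subsphere of the RMSNorm sphere. It therefore replaces $D$ by $D-1$ at the same $\beta$, and cannot lower the worst-case entropy.

## 6 Limitations

- **Causal correction:** We do not know whether the term $(\mu^2/D)^{1/5}$ is necessary.
- **Constants:** They are not optimized. At practical sizes, the inequalities without error terms are the informative ones. We also leave open the gap of at most $0.06$ in Theorem 3.2.
- **Architecture:** The results concern one head. They exclude sliding windows and additive biases that depend on both positions.
- **Training:** We bound what a head can represent, and make no claim about what optimization finds.

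## 7 Conclusion

Normalization does give an input-independent guarantee on attention entropy, and its strength appears when all rows are considered together. One function $M(\beta,D)$ determines the information capacity, the minimum mean entropy of tied attention, and the critical logit scale. Its leading-order prediction also holds under a causal mask.

## A Dimension Dependence of $M$ and $\mu$

Write $d(x,y)=\frac\beta2\|x-y\|^2$ and $K=K_\beta=e^{-d}$. Fix a unit vector $x$, and let $Q$ be the law of $d(x,y)$ when $y\sim MK(x,y)\,d\sigma(y)$. Its density on $[0,2\beta]$ is proportional to $e^{-t}(t(2\beta-t))^{a-1}$, and its mean is $\mu$. Let $V$ be its variance.

The following estimates are of a standard type for Bessel ratios [16].

**Lemma A.1.** We have

$$\mu(2\beta-\mu)=2a(\beta-\mu)+V,\qquad \frac{a\beta}{a+\beta}\le\mu\le\min(a,\beta),\qquad V\le\frac{\mu^2}a\le\mu. \tag{5}$$

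Moreover, $\log M$ is concave in $\beta$, is at least $\max\{\mu,\ a\log(1+\beta/a)\}$, and satisfies (4).

*Proof.* Integrating the derivative of $e^{-t}(t(2\beta-t))^a$ gives $2a(\beta-\mu)=\mathbb E_Q[t(2\beta-t)]$, which is the identity in (5). The right side lies in $[0,2\beta\mu]$, so $a\beta/(a+\beta)\le\mu\le\beta$.

Write the density as $t^{a-1}e^{-U(t)}$, where $U'(t)=1+(a-1)/(2\beta-t)$ is increasing and at least $1$. Since $a>1$, integration by parts gives

$$\mathbb E_Q[tU']=a,\qquad \mathbb E_Q[t^2U']=(a+1)\mu.$$

The first equation gives $\mu\le a$. Under the law $t\,dQ/\mu$, the increasing functions $t$ and $U'$ have nonnegative covariance. Hence $(a+1)\mu^2\ge a(\mu^2+V)$, that is, $V\le\mu^2/a$.

The function $-\log M$ is a log-Laplace transform vanishing at $\beta=0$. This gives concavity and $\log M\ge\mu$. Integrating the lower bound on $\mu$ against $d\beta/\beta$ gives $\log M\ge a\log(1+\beta/a)$.

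Finally, solving the identity in (5) gives $\mu=\beta+a-\sqrt{\beta^2+a^2-V}$, whereas $\beta F'(\beta/a)=\beta+a-\sqrt{\beta^2+a^2}$. The difference is nonnegative and at most

$$V/\sqrt{\beta^2+a^2}\le\min(\beta^2/a^2,\ a/\beta).$$

Its integral against $d\beta/\beta$ is at most $3/2$. ∎

## B Proofs

### B.1 Auxiliary lemmas

Put $\phi_x(c)=(2\beta/\pi)^{D/4}e^{-\beta\|x-c\|^2}$. Then $\phi_x\phi_y$ equals $K(x,y)$ times the density of $\mathcal N\big(\frac{x+y}2,\frac1{4\beta}\mathrm{Id}\big)$. In particular, $K(x,y)=\int\phi_x\phi_y$.

**Lemma B.1 (Energy bound).** Let $f(x,y)=\int\psi_x\psi_y$ be a bounded rotation-invariant kernel on the unit sphere, with mean $\bar f=\int f(x,y)\,d\sigma(y)$. For unit vectors $x_i$ and real $c_i$,

$$\sum_{i,j}c_ic_jf(x_i,x_j)\ge\bar f\Big(\sum_ic_i\Big)^2.$$

*Proof.* The difference of the two sides is the squared $L^2$ norm of $\sum_ic_i\big(\psi_{x_i}-\int\psi_y\,d\sigma(y)\big)$. ∎

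For $f=K$ we have $\bar f=1/M$.

**Lemma B.2 (Each query–key pair can be replaced by one token).** There is a map $\Phi$ from pairs with $\|q\|\le1=\|k\|$ to unit vectors such that

$$\langle q-q',k-k'\rangle\le\|\Phi(q,k)-\Phi(q',k')\|^2.$$

*Proof.* Let $q_\perp$ be the component of $q$ orthogonal to $k$, and set $q_*=q_\perp+\sqrt{1-\|q_\perp\|^2}\,k$. Then $q_*-q$ is a nonnegative multiple of $k$. Since $\langle k,k-k'\rangle\ge0$, replacing $q$ by $q_*$ can only increase the left side. The same holds for $q'$.

The unit vectors $q_*$ and $k$ make an angle $2\alpha\le\pi/2$. Write

$$q_*=\cos\alpha\,\Phi+\sin\alpha\,e,\qquad k=\cos\alpha\,\Phi-\sin\alpha\,e,$$

with $\Phi,e$ orthonormal. This defines $\Phi$. Then

$$\begin{aligned}\langle q_*-q_*',k-k'\rangle&=\|\cos\alpha\,\Phi-\cos\alpha'\,\Phi'\|^2-\|\sin\alpha\,e-\sin\alpha'\,e'\|^2\\&\le\|\Phi-\Phi'\|^2+(\cos\alpha-\cos\alpha')^2-(\sin\alpha-\sin\alpha')^2.\end{aligned}$$

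On $[0,\pi/4]$ the cosine varies no faster than the sine, which proves the claim. ∎

From now on, put

$$\delta=\mu^{-2},\qquad\epsilon=2\mu^{-1/3},\qquad\tau=\mu-4\mu^{2/3}.$$

**Lemma B.3 (Distant pairs carry the energy bound).** If $\mu$ exceeds an absolute constant, there is a kernel $f$ as in Lemma B.1 such that

$$0\le f\le K,\qquad \bar f\ge\frac{1-\epsilon}M,\qquad f\le\delta K\ \text{ wherever } d\le\mu-3\mu^{2/3}.$$

*Proof.* Define

$$T(x,c)=\begin{cases}2\beta\langle x,x-c\rangle,&\beta\le D,\\2\beta\|x-c\|^2-D/2,&\beta>D.\end{cases}$$

Let $c=\frac{x+y}2+\frac g{2\sqrt\beta}$, with $g$ standard Gaussian. In the two cases, $T(x,c)-d(x,y)$ equals

$$-\sqrt\beta\langle x,g\rangle\qquad\text{and}\qquad-\sqrt\beta\langle x-y,g\rangle+\tfrac12(\|g\|^2-D).$$

The linear terms have variances $\beta$ and $2d$. By (5), $\min(\beta,D)\le6\mu$. For $d\le2\mu$ and large $\mu$, the Gaussian and chi-square tail bounds therefore give

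$$\Pr\big(|T-d|\ge\mu^{2/3}\big)\le Ce^{-\mu^{1/3}/C}\le\delta.$$

Take $\psi_x(c)=\phi_x(c)\,\mathbf 1\{T(x,c)\ge\mu-2\mu^{2/3}\}$. The resulting kernel is rotation-invariant, and $f/K$ is the probability that both indicators equal one. This probability is at most $\delta$ if $d\le\mu-3\mu^{2/3}$. It is at least $1-2\delta$ if $|d-\mu|\le\mu^{2/3}$.

By Chebyshev's inequality and $V\le\mu$, the latter range has $Q$-probability at least $1-\mu^{-1/3}$. Thus $M\bar f=\mathbb E_Q[f/K]\ge1-\epsilon$. ∎

### B.2 Proof of Theorem 3.1

**The bound on $S$.** Let row $i(j)$ attain $s_j=\max_iA_{ij}$. Put $B_{jl}=A_{i(j),l}$ and $\Phi_j=\Phi(q_{i(j)},k_j)$. Biases and normalizers cancel in cross-ratios, so Lemma B.2 gives

$$B_{jl}B_{lj}=s_js_l\,e^{-\beta\langle q_{i(j)}-q_{i(l)},\,k_j-k_l\rangle}\ge s_js_lK(\Phi_j,\Phi_l)^2.$$

The rows of $B$ sum to one. By the AM–GM inequality and Lemma B.1,

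$$S=\sum_{j,l}\frac{s_jB_{jl}+s_lB_{lj}}2\ge\sum_{j,l}s_js_lK(\Phi_j,\Phi_l)\ge\frac{S^2}M.$$

**Exchanging keys.** Let $\pi_{ij}=A_{ij}/L$ and $u_{ij}=\log(M\bar A_j/A_{ij})$. Draw $(i,j)$ and $(i',j')$ independently from $\pi$, and write

$$u=u_{ij},\qquad u'=u_{i'j'},\qquad v=u_{ij'},\qquad v'=u_{i'j}.$$

Then $I(A)=\log M-\mathbb Eu$. Evaluate $d$, $K$ and $f$ at the points $\Phi(q_i,k_j)$ and $\Phi(q_{i'},k_{j'})$. Lemma B.2 gives

$$v+v'-u-u'=\beta\langle q_i-q_{i'},k_j-k_{j'}\rangle\le2d,$$

and therefore

$$\tfrac12(e^{-v}+e^{-v'})\ge Ke^{-(u+u')/2}. \tag{6}$$

The pair $(i,j')$ has law $\bar A_{j'}/L$, and $Me^{-v}$ is the density of $\pi$ with respect to that law. The same holds for $(i',j)$. Hence, for any function $g$,

$$\mathbb Eg(u)=\tfrac M2\,\mathbb E\big[e^{-v}g(v)+e^{-v'}g(v')\big]. \tag{7}$$

Taking $g=1$ and using (6) and Lemma B.1 gives

$$\mathbb Ee^{-u/2}\le1. \tag{8}$$

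By Jensen's inequality $\mathbb Eu\ge0$, so $I(A)\le\log M$. This also proves the refined upper bound when $\mu$ is bounded. We now assume that $\mu$ is large.

**Leakage.** Take $g(t)=\delta+\mathbf 1\{t\ge\tau\}$. We claim that

$$\tfrac12\big[e^{-v}g(v)+e^{-v'}g(v')\big]\ge f\,e^{-(u_++u'_+)/2}.$$

There are three cases.

- If $v,v'\ge\tau$, use (6) and $f\le K$.
- If $d\le\mu-3\mu^{2/3}$, use (6), $g\ge\delta$ and $f\le\delta K$.
- Otherwise $\min(v,v')<\tau$ and $d>\tau+\mu^{2/3}$. The left side is then at least $\frac\delta2e^{-\tau}\ge e^{-d}\ge f$.

Let $p=\Pr(u\ge\tau)$ and $W=\mathbb Ee^{-u_+/2}$. The claim, (7), and Lemmas B.1 and B.3 yield

$$p+\delta\ge(1-\epsilon)W^2. \tag{9}$$

**The upper bound.** We must show that $\mathbb Eu\ge1+\log\mu-O(\mu^{-1/3})$, so we may assume $\mathbb Eu\le1+\log\mu$. Since $u_-\le e^{-u/2}$, (8) gives $p\tau\le\mathbb Eu_+\le2+\log\mu$. By (9), both $p$ and $W^2$ are $O(\mu^{-1}\log\mu)$.

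Put $p_0=\Pr(u<0)$, so that $p_0\le W$. Jensen's inequality on $\{u<0\}$, together with (8), gives

$$\mathbb Eu_-\le2p_0\log(1/p_0)=O(\mu^{-1/3}).$$

Jensen's inequality on $\{u<\tau\}$, together with (9), gives

$$\mathbb E[u_+;\,u<\tau]\ge(1-p)\log\frac{(1-p)^2}{W^2}\ge-\log(p+\delta)-O(\mu^{-1/3}).$$

The event $\{u\ge\tau\}$ contributes at least $\tau p$, and $\tau\delta\le1/\mu$. Since $\tau t-\log t\ge1+\log\tau$ for all $t>0$,

$$\mathbb Eu\ge\tau(p+\delta)-\log(p+\delta)-O(\mu^{-1/3})\ge1+\log\mu-O(\mu^{-1/3}).$$

**The lower bound.** For a tied head write $K_{ij}=K(k_i,k_j)$, $d_{ij}=d(k_i,k_j)$ and $Z_i=\sum_jK_{ij}=1+Y_i$. Then $A_{ij}=K_{ij}/Z_i$ and

$$H(A_i)=\log Z_i+\frac1{Z_i}\sum_jK_{ij}d_{ij}\le\sum_{j\ne i}K_{ij}(1+d_{ij}). \tag{10}$$

Take $L=\lceil M/\mu\rceil$ independent uniform tokens. Each summand on the right has mean $(1+\mu)/M$, so $\mathbb E\bar H\le1+1/\mu$.

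The column sums $c_j=L\bar A_j$ satisfy $c_j\le1+Y_j$. Hence

$$\log L-H(\bar A)=\frac1L\sum_jc_j\log c_j\le\frac1L\sum_j(Y_j+Y_j^2).$$

Given $k_j$, the variable $Y_j$ is a sum of independent terms in $[0,1]$ and has mean at most $1/\mu$. So the right side has mean $O(1/\mu)$, and $\mathbb EI(A)\ge\log(M/\mu)-1-O(1/\mu)$. ∎

### B.3 Proof of Theorem 3.2

By (10), $e^{-H(A_i)}\le1/Z_i=A_{ii}$. Thus $\sum_ie^{-H(A_i)}\le S(A)\le M$, and Jensen's inequality gives $\bar H\ge\log(L/M)$. Together with $\bar H\ge0$, this proves the refined lower bound when $\mu$ is bounded.

For large $\mu$, Lemma B.3 implies $dK\ge\tau(f-\delta K)$. Indeed, the right side is nonpositive when $d\le\tau$, and is always at most $\tau K$. Let $z=\frac1L\sum_i\log Z_i\ge0$. Using (10), symmetrization, Lemma B.1 and Jensen's inequality,

$$\bar H\ge z-\tau\delta+\frac\tau L\sum_{i,j}\frac{f(k_i,k_j)}{\sqrt{Z_iZ_j}}\ge z-\tau\delta+y'e^{-z},\qquad y'=\frac{(1-\epsilon)\tau L}M.$$

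Now $\min_{z\ge0}(z+y'e^{-z})=h(y')$. Since $th'(t)\le1$, we have $h(y)-h(y')\le\log(y/y')=O(\mu^{-1/3})$. This proves the lower bound.

For the upper bound, split the positions into $\lceil L/m\rceil$ groups of size at most $m$. Give each group an independent uniform token. If $i$ lies in a group $G$, the identity in (10) gives

$$H(A_i)\le\log|G|+\frac1{|G|}\sum_{j\notin G}K_{ij}(1+d_{ij}).$$

Summing and taking expectations,

$$\mathbb E\bar H\le\log m+\Big(\frac Lm+1\Big)\frac{1+\mu}M=\log m+\frac ym+\frac y{m\mu}+\frac{1+\mu}M.$$

At the minimizing $m$, comparison with $2m$ shows that $y/m\le2$. Also $(1+\mu)/M\le(1+\mu)e^{-\mu}\le1/\mu$. This proves the upper bound.

For $y\le1$, the choice $m=1$ has no excess over $h(y)$. For $y\ge1$ the excess is $t-1-\log t$, where $t=y/m$. A power of two $m$ puts $t$ in $[\log2,\,2\log2]$, where the excess is below $0.06$. The choice $m=\lceil y\rceil$ proves the last two claims. ∎

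### B.4 Proofs of Theorem 3.3 and Corollary 3.4

We compare each token with an earlier one at a random lag. The lag is spread over many scales, so that its law is nearly symmetric in the following Fourier sense.

**Lemma B.4 (A nearly symmetric positive lag).** Let $s\ge1$, $\lambda>0$ and $\eta=72/s^2$. There is a random variable $\Delta>0$, with mean at most $1/\lambda$ and density at most $\lambda e^{2s}$, whose characteristic function satisfies

$$0\le\operatorname{Re}\chi\le1,\qquad(\operatorname{Im}\chi)^2\le\eta\,\operatorname{Re}\chi\,(1-\operatorname{Re}\chi).$$

*Proof.* Draw $U\in[0,2s]$ with density $\min(u,2s-u)/s^2$. Given $U$, let $\Delta$ be exponential with rate $\lambda e^U$. The bounds on the mean and density are immediate. At a frequency of modulus $\lambda e^v$,

$$|\operatorname{Im}\chi|=\mathbb E\frac1{2\cosh(U-v)},\qquad1-\operatorname{Re}\chi=\mathbb E\frac1{1+e^{2(U-v)}}.$$

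The substitution $v\mapsto2s-v$ preserves the first quantity and exchanges $\operatorname{Re}\chi$ with $1-\operatorname{Re}\chi$. So we may assume $v\le s$, in which case $\operatorname{Re}\chi\ge\frac12$.

If $v\le1$, then

$$|\operatorname{Im}\chi|\le\frac1{s^2}\int_0^\infty ue^{v-u}du=\frac{e^v}{s^2},\qquad1-\operatorname{Re}\chi\ge\frac{e^{2v-2}}2\Pr(U\le1)=\frac{e^{2v-2}}{4s^2}.$$

If $1<v\le s$, then

$$|\operatorname{Im}\chi|\le\frac1{s^2}\int_0^\infty ue^{-|u-v|}du\le\frac{3v}{s^2},\qquad1-\operatorname{Re}\chi\ge\frac12\Pr(U\le v)=\frac{v^2}{4s^2}.$$

In both cases $(\operatorname{Im}\chi)^2\le36s^{-2}(1-\operatorname{Re}\chi)$. ∎

**Lemma B.5 (One-sided energy bound).** For any ordered list of $m$ query–key pairs,

$$R:=\sum_{j\le i}e^{\beta\langle q_i,k_j-k_i\rangle}\ge\frac{m^2}{Me^\Gamma}.$$

*Proof.* Set $z_i=(q_i+k_i)/2$ and $w_i=(q_i-k_i)/2$, so that $\|z_i\|\le1$. Apply Lemma B.4 with

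$$\lambda=2+\beta,\qquad s=12\big(1+(\mu^2/D)^{1/5}\big).$$

Then $\eta\le\frac12$. For $x\in\mathbb R^D$ define

$$G_{ij}(x)=\langle q_i,k_j-k_i\rangle+\tfrac12\|z_i-z_j\|^2+\eta\langle z_i-x,z_j-x\rangle.$$

**Step 1: an inequality for arbitrary weights.** We show that, for all $c_i>0$ and all $x$,

$$\sum_{j\le i}c_ic_je^{\beta G_{ij}(x)}\ge\gamma\Big(\sum_ic_i\Big)^2,\qquad\gamma=\frac{e^{-12-2s}}{2\lambda}. \tag{11}$$

Normalize $\sum_ic_i=1$, and divide $[0,1)$ into consecutive intervals of lengths $c_i$. Let $t$ be uniform and independent of $\Delta$. Let $i$ and $j$ index the intervals containing $t$ and $t-\Delta \bmod 1$. Expanding,

$$\begin{aligned}G_{ij}(x)={}&\tfrac12(\|z_j\|^2-\|z_i\|^2)+\|w_i\|^2-\langle w_i,w_j\rangle\\&+\langle w_i,z_j\rangle-\langle z_i,w_j\rangle+\eta\langle z_i-x,z_j-x\rangle.\end{aligned}$$

The indices $i$ and $j$ have the same law. So the first term has mean zero, and replacing $z$ by $z-x$ in the two mixed terms does not change their combined mean.

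Let $\hat w_n$ and $\hat z_n$ be the Fourier coefficients of the step functions $w$ and $z-x$, and put $\chi_n=\chi(2\pi n)$. Parseval's identity and Lemma B.4 give

$$\mathbb EG_{ij}(x)\ge\sum_n\Big[(1-\operatorname{Re}\chi_n)\|\hat w_n\|^2-2|\operatorname{Im}\chi_n|\,\|\hat w_n\|\|\hat z_n\|+\eta\operatorname{Re}\chi_n\|\hat z_n\|^2\Big]\ge0.$$

The event $\Delta>t$ has probability at most $1/\lambda\le\frac12$. Let $P$ be the law of $(i,j)$ conditioned on its complement. Then $P$ is supported on $j\le i$, and $P_{ij}\le2\lambda e^{2s}c_ic_j$.

For $\|x\|\le1$ we have $|G_{ij}(x)|\le6$, so $\mathbb E_PG_{ij}(x)\ge-12/\lambda$. This bound extends to every $x$, because the left side is minimized at $x=\mathbb E_P(z_i+z_j)/2$, which lies in the unit ball. Jensen's inequality gives $\mathbb E_Pe^{\beta G_{ij}(x)}\ge e^{-12}$, and (11) follows.

**Step 2: Gaussian weights.** Put $B=1-\eta$ and $\omega=\eta/2$. For $\theta\in(0,1)$, use (11) with

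$$c_i=\exp\Big(\beta\big[2(B/\theta+\omega)\langle z_i,x\rangle-(B/\theta^2+\omega)\|x\|^2-(1-\omega)\|z_i\|^2\big]\Big).$$

Define

$$b=\frac{(B+\omega\theta)^2}{B+\omega\theta^2},\qquad\zeta=1-\omega-b=\frac{B\omega(1-\theta)^2}{B+\omega\theta^2}.$$

Then $0<b<1$ and $0\le\zeta\le\omega(1-\theta)^2$. Completing squares gives

$$\int c_ic_je^{\beta G_{ij}(x)}dx=\Big(\frac{\pi\theta^2}{2\beta B}\Big)^{D/2}e^{\beta\langle q_i,k_j-k_i\rangle},$$

$$\int c_ic_j\,dx=\Big(\frac{\pi\theta^2}{2\beta(B+\omega\theta^2)}\Big)^{D/2}K_{b\beta}(z_i,z_j)\,e^{-\beta\zeta(\|z_i\|^2+\|z_j\|^2)}.$$

Integrating (11) over $x$ therefore yields

$$R\ge\gamma\exp\Big(-\frac{D\omega\theta^2}{2B}-2\beta\zeta\Big)\sum_{i,j}K_{b\beta}(z_i,z_j). \tag{12}$$

**Step 3: returning to the sphere.** Write $z_i=r_ie_i$ with $r_i\in[0,1]$ and $\|e_i\|=1$. Then

$$\|z_i-z_j\|^2\le(r_i-r_j)^2+\|e_i-e_j\|^2.$$

Sort the radii into $J=\lceil\sqrt\beta\rceil$ intervals of equal length, and keep only pairs in the same interval. Lemma B.1 and Cauchy–Schwarz show that the sum in (12) is at least $e^{-1/2}m^2/(J\,M(b\beta))$.

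By concavity, $\log M(b\beta)\le\log M-(\omega+\zeta)\mu$. With $X=D/(2B)$ and $Y=2\beta-\mu$, we obtain

$$R\ge\frac{\gamma e^{-1/2}}J\cdot\frac{m^2}M\,e^{-\ell},\qquad\ell=\omega\big[X\theta^2+Y(1-\theta)^2-\mu\big].$$

**Step 4: cancelling the first-order loss.** Choose $\theta=Y/(X+Y)$. The identity in (5) gives $\mu Y\ge a(Y-\mu)$, that is, $\mu\ge aY/(a+Y)$. Since $0<X-a\le\frac12+\eta D$,

$$\ell\le\omega\Big[\frac{XY}{X+Y}-\frac{aY}{a+Y}\Big]\le\omega(X-a)\Big(\frac Y{a+Y}\Big)^2\le\frac\eta2\Big(\frac12+\eta D\Big)\frac{\mu^2}{a^2}.$$

Using $\mu\le a$, $a\ge3D/8$ and our choice of $s$,

$$\ell\le1+4\eta^2\mu^2/D\le1+(\mu^2/D)^{1/5}.$$

Thus $\ell+\frac12+\log(J/\gamma)\le\Gamma$ for a suitable absolute constant $C$. ∎

**Proof of Theorem 3.3.** Let row $i(j)\ge j$ attain $s_j=\max_iA_{ij}$. For $t>0$ put $\mathcal J=\{j:s_j\ge t\}$. Every $j\in\mathcal J$ satisfies

$$\frac1t\ge\frac1{s_j}\ge\sum_{l\in\mathcal J,\ l\le j}e^{\beta\langle q_{i(j)},k_l-k_j\rangle}.$$

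Summing over $j\in\mathcal J$ and applying Lemma B.5 gives $|\mathcal J|\le N/t$. Hence, for any $T>0$,

$$\sum_j\min(s_j,T)\le\int_0^T\min(L,N/t)\,dt\le N\big(1+\log_+(TL/N)\big). \tag{13}$$

Taking $T=1$ gives the bound on $S$.

Next take $T=e^{2\beta}/L$, and let $\nu$ be the probability vector proportional to $\min(s_j,T)$. Since $A_{ij}\le\min(s_j,e^{2\beta}/i)$ and $N\ge1$, (13) gives

$$A_{ij}\le\frac Li\,N(1+2\beta)\,\nu_j.$$

Now use $I(A)\le\frac1L\sum_i\operatorname{KL}(A_i\|\nu)$ and $\frac1L\sum_i\log(L/i)\le1$. This gives the bound on $I$.

For the lower bound, repeat the random construction of Section B.2 with $L=\lceil2M/\mu\rceil$ and a causal mask. The last sum in (10) now runs over $j<i$, so

$$\mathbb E\bar H\le\frac{(L-1)(1+\mu)}{2M}\le1+\frac1\mu.$$

The column sums are still at most $1+Y_j$, where now $\mathbb EY_j\le2/\mu$. Thus $\mathbb EH(\bar A)\ge\log L-O(1/\mu)$, as required.

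Finally, the lower bounds on $\log M$ in Lemma A.1 show that $\log\mu$ and $\Gamma$ are $o(\log M)$ as $\beta,D\to\infty$. ∎

**Proof of Corollary 3.4.** Since $\log M\le\beta$, we have $\beta_c\ge\log L$. Hence $n:=\min(a,\beta_c)\to\infty$. Integrating (5) against $d\beta/\beta$ gives $|\log M(\beta)-\log L|\ge c_\varepsilon n$ in both regimes, for some $c_\varepsilon>0$.

Below the threshold, $\log L\ge a\log(1+\beta_c/a)$ and $\log L=o(D^2)$ imply $\log(2+\beta_c)=o(n)$. Therefore $\Gamma=o(n)$ and $N/L\to0$. Theorems 3.1 and 3.3 give the first claim.

Above the threshold, random tied tokens satisfy $\mathbb E(1-A_{ii})\le\mathbb EY_i\le L/M\to0$, with or without the mask. This gives the second claim.

A bounded change in $\log M$ changes $\beta_c$ by a factor $1+O(1/n)$. So (4) gives the formula for $\beta_c$. Its two limiting forms follow from $F(t)\sim t$ as $t\to0$ and $F(t)=\log(et/2)+o(1)$ as $t\to\infty$. ∎
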